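# A Perturbed Relevant Set Algorithm with an Optimal Cubic Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The relevant set algorithm of Tillmann and Zhang trains a translation model by decoding the training data repeatedly. Their convergence theorem bounds the error after $\ell$ decoding iterations by $O(1/\ell)$. This paper shows that decoding with randomly perturbed weights lowers the expected error to $O(\ln m/\ell^3+1/(n\ell))$, where $m$ is the number of candidate translations per sentence and $n$ is the number of decoder calls per iteration. The decoder, the number of calls and the error measure are unchanged, and an $O(1/\ell)$ bound still holds on every run. Earlier cubic rates for this kind of access depend on the number of features, while the new rate does not. A lower bound for all randomized methods matches the rate within a logarithmic factor on large search spaces. When also $n\ge\ell^3$, a refined upper bound matches it within a constant factor. No deterministic method improves on $1/\ell$.**

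***Index Terms*—Discriminative learning, structured prediction, relevant set method, randomized smoothing, parallel complexity.**

## I. Introduction

A linear translation model gives a candidate translation $\mathbf z$ the score

$$s_w(\mathbf z)=w^TF(\mathbf z),\tag{1}$$

where $F(\mathbf z)\in\mathbb R^d$ is a feature vector. The candidates are too numerous to list, so training reaches them only through a decoder. The relevant set method [1] decodes all training sentences in parallel, stores the outputs, and minimizes a regularized loss over the stored candidates. It then decodes again with the new weights.

Let $\delta_\ell$ be the difference between the true optimal value and the optimal value over the candidates stored after $\ell$ decoding iterations. Theorem 1 of [1] gives $\delta_\ell=O(M^2/(\lambda\ell))$, where $M$ bounds the gradients and $\lambda$ is the regularization parameter. Cutting-plane and bundle methods have the same rate [2], [3], and for them it is tight [4].

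We change the weights at which the decoder is called. Suppose that an iteration consists of $n$ calls and that each sentence has at most $m$ alternatives. The new method satisfies

$$\mathbb E\,\delta_\ell=O\!\left(\frac{M^2}{\lambda}\min\left\{\frac1\ell,\ \frac{\min\{d,\,1+\ln m\}}{\ell^3}+\frac1{n\ell}\right\}\right).\tag{2}$$

The closest earlier result is the parallel algorithm of Carmon et al. [5], whose gradient estimator we use. It corresponds to a cubic term $d/\ell^3$ with additional logarithmic factors. In the application of [1], $d$ reaches 35 million, whereas $\ln m$ grows only linearly with the sentence length.

We also prove that the cubic rate cannot be improved. For $n\ge\ell^3$, $m\ge(3n\ell)^6$ and unrestricted $d$, the best possible worst-case expected error is

$$\Theta\!\left(\frac{M^2}{\lambda}\min\left\{\frac1\ell,\ \frac{\ln m}{\ell^3\ln(3n)}\right\}\right).\tag{3}$$

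Section II fixes the training criterion and the decoding model, and Section III describes the algorithm. Section IV treats its optimality and the Costmargin loss of [1]. Section V compares it with earlier work. The upper bound (Theorem 1) and the lower bound (Theorem 2) are proved in the Appendix.

## II. Training Criterion and Decoding Model

As in [1], there are $N$ training sentences. The finite candidate set of each is divided into $K$ *truths*, which have the highest BLEU scores, and at most $m$ *alternatives*. We index the $n=NK$ pairs of a sentence and one of its truths by $i$. For pair $i$, with truth $\mathbf z_i$ and set of alternatives $A_i$, let

$$\psi_i(w,\mathbf z')=\phi\big(s_w(\mathbf z_i),\mathrm{Bl}(\mathbf z_i);s_w(\mathbf z'),\mathrm{Bl}(\mathbf z')\big),\qquad f_i(w)=\max_{\mathbf z'\in A_i}\psi_i(w,\mathbf z').$$

The training criterion is

$$Q(w)=f(w)+\lambda\|w\|^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad\lambda>0,$$

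and its minimizer is $\hat w$. We assume that every $\psi_i(\cdot,\mathbf z')$ is convex and $M$-Lipschitz for a known $M$. This takes the place of the gradient bound along the iterates used in [1]. The Costmargin loss, which is not globally Lipschitz, is covered in Section IV.

A *decoder call* $(i,y)$ returns the features and BLEU score of an alternative $\mathbf z'$ that maximizes $\psi_i(y,\mathbf z')$. This is the operation assumed by the theorem of [1]. It yields $f_i(y)$ and a subgradient $g_i(y)$ of $\psi_i(\cdot,\mathbf z')$ at $y$, with all choices made by a fixed measurable rule. The resulting *cut* satisfies

$$\Lambda_{i,y}(w):=f_i(y)+g_i(y)^T(w-y)\le\psi_i(w,\mathbf z')\le f_i(w).\tag{4}$$

A *decoding iteration* is a batch of $n$ calls, all specified before any of them is answered. The calls may use different weights and may repeat a pair. In [1], each pair is called once and all calls use the same weights.

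Every output is added to the relevant set of its sentence. Let $Q_\ell$ be the criterion with each maximum restricted to the relevant set after $\ell$ iterations. Define

$$w_\ell=\arg\min_wQ_\ell(w),\qquad\delta_\ell=Q(\hat w)-Q_\ell(w_\ell).$$

Then $Q_\ell\le Q_{\ell+1}\le Q$. Optimality of $w_\ell$ and strong convexity give

$$\|2\lambda w_\ell\|\le M,\qquad Q_\ell(w)\ge Q_\ell(w_\ell)+\lambda\|w-w_\ell\|^2.\tag{5}$$

In particular $\lambda\|w_\ell-\hat w\|^2\le\delta_\ell$, so a bound on $\delta_\ell$ also bounds the parameter error.

## III. Perturbed Relevant Set Method

Let $\xi$ be a standard Gaussian vector and $i$ an independent uniform index. For $\sigma\ge0$, put

$$f^\sigma(y)=\mathbb Ef_i(y+\sigma\xi),\qquad g^\sigma(y)=\mathbb Eg_i(y+\sigma\xi),\qquad Q^\sigma=f^\sigma+\lambda\|\cdot\|^2.$$

Fix a number $h\ge\min\{d,\,2+2\ln m\}$. The method rests on two properties of the perturbation. Its bias is governed by $h$, as in Gaussian smoothing for online learning [6]. Also, an output obtained near one point can be reweighted to serve at another point, which is the idea of [5].

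**Lemma 1:** Let $B=\sigma M\sqrt h$.

1. The vector $g^\sigma(y)$ is a subgradient of $f^\sigma$ at $y$, and for all $w$,
$$\mathbb E\Lambda_{i,y+\sigma\xi}(w)\ge f^\sigma(y)+g^\sigma(y)^T(w-y)-B.$$
2. If $0\le\sigma'\le\sigma$, then $f\le f^{\sigma'}\le f^\sigma\le f+B$.
3. Let $W(a,\xi)=\exp(a^T\xi-\|a\|^2/2)$. For fixed $a$ and $c$, the vector $W(a,\xi)g_i(c+\sigma\xi)$ has mean $g^\sigma(c+\sigma a)$ and second moment at most $M^2e^{\|a\|^2}$.

*Proof:* The subgradient claim follows by averaging Eq. 4 at the points $w+\sigma\xi$ and $y+\sigma\xi$.

Let $P_{i,\mathbf z'}$ be the orthogonal projection onto the span of $F(\mathbf z_i)$ and $F(\mathbf z')$. By Eq. 1, all subgradients of $\psi_i(\cdot,\mathbf z')$ lie in this span. Hence
$$g_i(y+\sigma\xi)^T\xi\le M\max_{\mathbf z'}\|P_{i,\mathbf z'}\xi\|.$$
The span has dimension at most two, so $\Pr(\|P_{i,\mathbf z'}\xi\|^2>t)\le e^{-t/2}$. It follows that
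$$\mathbb E\max_{\mathbf z'}\|P_{i,\mathbf z'}\xi\|^2\le\int_0^\infty\min\{1,me^{-t/2}\}\,dt=2+2\ln m.$$
The left side is also at most $d$. Therefore $\sigma\,\mathbb Eg_i(y+\sigma\xi)^T\xi\le B$, which proves part 1.

Setting $w=y$ in part 1 and using Eq. 4 gives $f^\sigma\le f+B$. The function $\sigma\mapsto\mathbb Ef(y+\sigma\xi)$ is convex and even, so it is nondecreasing for $\sigma\ge0$. This proves part 2.

For part 3, $W(a,\cdot)$ is the density of $N(a,I)$ relative to $N(0,I)$, and $\mathbb EW^2=e^{\|a\|^2}$. ■

The algorithm is given in Table I. Besides the relevant sets, it keeps an auxiliary weight vector $x$ and the best such vector $x^*$ seen so far. It runs in cycles of four decoding iterations.

Step (a) decodes around a point between $x$ and the current relevant set solution. Reweighting then allows $n$ steps of online gradient descent with no further decoding. Step (b) decodes around the points these steps visited, which transfers their progress to the relevant sets. It uses fresh randomness after the step size $\theta$ has been fixed. Step (c) evaluates the new $x$, and step (d) is an iteration of the original method.

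---

**TABLE I. Perturbed relevant set method with parameter $\rho\in[1,h]$**

Decode every pair at $0$. Set $x=x^*=0$ and $\nu=M\sqrt{e^\rho/n}$.

For each cycle $t=0,1,\dots$, with $\ell=4t+1$ iterations completed:

- **Set up.** Let $u=w_\ell$, $L=Q_\ell(u)$, $\Delta=Q(x^*)-L$, and
$$\tau=\frac8{t+64},\qquad D=\sqrt{\frac{2\tau\Delta}\lambda},\qquad\sigma=\frac{\tau D}{\sqrt\rho},\qquad B=\sigma M\sqrt h.$$
If $Q(x)>Q(x^*)+B$, reset $x\leftarrow x^*$. If $\Delta=0$, stop. Let $c=(1-\tau)x+\tau u$.

- **(a) Explore.** Draw independent uniform indices $i_j$ and standard Gaussians $\xi_j$, and decode $(i_j,c+\sigma\xi_j)$ for $j=1,\dots,n$. Starting from $p_1=0$, compute for $j=1,\dots,n$
$$\hat v_j=W(\tau p_j/\sigma,\xi_j)\,g_{i_j}(c+\sigma\xi_j)+2\lambda u,\qquad p_{j+1}=\Pi_D\Big(p_j-\frac D{2n\nu}\hat v_j\Big),$$
where $\Pi_D$ projects onto $\{p:\|p\|\le D\}$. Let $y_j=c+\tau p_j$. Let $\hat v$ and $\bar p$ be the averages of $\hat v_j$ and $p_j$ over $j\le n$. Set
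$$\theta=\frac{2\tau\Delta}{2\Delta+D\|\hat v\|},\qquad x^+=(1-\theta)x+\theta(u+\bar p).$$

- **(b) Collect.** Independently for each pair $i$, draw a uniform $j(i)\in\{1,\dots,n\}$ and a standard Gaussian $\zeta_i$. Decode $(i,y_{j(i)}+\sigma\zeta_i)$.

- **(c) Evaluate.** Set $x\leftarrow x^+$ and decode every pair at $x$, obtaining $Q(x)$. If $Q(x)<Q(x^*)$, set $x^*\leftarrow x$.

- **(d) Plain step.** Decode every pair at $w_{\ell+3}$.

---

Theorem 1 shows that the expected error is of order

$$\frac{M^2}\lambda\left(\frac h{\rho\ell^3}+\frac{e^\rho}{n\ell}\right),\tag{6}$$

and that $\delta_\ell\le32M^2/(\lambda\ell)$ on every run. The choice $\rho=1$ gives Eq. 2. The bound in Eq. 6 also holds for the expectation of the observed gap $\Delta$. This gap dominates both $\delta_\ell$ and $Q(x^*)-Q(\hat w)$, so it provides a stopping test that is never wrong.

## IV. Optimality and the Costmargin Loss

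### A. Comparison with the Lower Bound

Let $m\ge(3n\ell)^6$. Theorem 2 shows that every method has, on some problem, an expected error of order at least

$$\frac{M^2}\lambda\left(\frac1{n\ell}+\min\left\{\frac1\ell,\ \frac{\ln m}{\ell^3\ln(3n\ell)}\right\}\right).\tag{7}$$

The error there is $\lambda\|w-\hat w\|^2$ for an arbitrary output $w$. The bound therefore also applies to $\delta_\ell$ and to $Q(w)-Q(\hat w)$.

Suppose that $n\ge\ell^3$. Take $h=2+2\ln m$ and $\rho=1+\frac13\ln n\le h$. Then $e^\rho/(n\ell)\le e/\ell^3$, so the first term of Eq. 6 dominates up to a constant. Both $\rho$ and $\ln(3n\ell)$ are of order $\ln(3n)$. Together with the $1/\ell$ bound, this proves Eq. 3.

If $n<\ell^3$, then $\ln(3n\ell)=O(\ln(2\ell))$. In this case Eqs. 2 and 7 differ by at most a factor $O(\ln(2\ell))$.

### B. Costmargin Loss

The experiments of [1] use $\phi(s,b;s',b')=(b-b')(1-(s-s'))_+^2$. For this loss, $\sqrt{\psi_i}$ is convex and $R$-Lipschitz, where

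$$R=\max_{i,\mathbf z'}\sqrt{\mathrm{Bl}(\mathbf z_i)-\mathrm{Bl}(\mathbf z')}\;\|F(\mathbf z_i)-F(\mathbf z')\|.$$

Let $U>0$ satisfy $U^2\ge\max_if_i(\hat w)$. For BLEU scores in $[0,1]$ we have $\lambda\|\hat w\|^2\le Q(0)\le1$, so $U=1+R/\sqrt\lambda$ is always valid.

Run Table I with the losses $\chi(\sqrt{\psi_i})$, where $\chi(r)=r^2$ for $0\le r\le2U$ and $\chi(r)=4Ur-4U^2$ for $r>2U$. These losses are convex and $4UR$-Lipschitz. Since $\chi$ is increasing, the same decoder maximizes them.

The modified criterion agrees with $Q$ near $\hat w$, so by convexity it has the same minimum. Its restriction to the relevant sets lies below $Q_\ell$, because $\chi(r)\le r^2$. The Costmargin error $\delta_\ell$ is thus at most the modified error, and the bounds on $\delta_\ell$ in Theorem 1 hold with $M=4UR$.

## V. Comparison and Future Work

Table II lists the number of batches of $n$ calls needed for accuracy $\epsilon$, with $\kappa=M^2/(\lambda\epsilon)$. The second and third rows are translated from the normalization of those papers, with larger batches split into batches of size $n$.

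**TABLE II. Number of decoding iterations**

| Method | Iterations |
|---|---|
| Relevant set, cutting plane, bundle [1]–[3] | $O(\kappa)$ |
| Randomized smoothing [7] | $\tilde O(d^{1/4}\kappa^{1/2}+\kappa/n)$ |
| Reweighted queries [5] | $\tilde O((d\kappa)^{1/3}+\kappa/n)$ |
| Table I, $h=\min\{d,2+2\ln m\}$ | $O(\min\{\kappa,(h\kappa)^{1/3}+\kappa/n\})$ |

The depth $\tilde O((d\kappa)^{1/3})$ was first obtained in [8], with many more calls. Block-coordinate Frank–Wolfe [9] needs $O(n+\kappa)$ calls, but makes them one after another. Accelerated rates that depend on $\ln m$ are known when one can compute softmax averages over all candidates [10], [11]. Cube-root complexity for a maximum of functions is known when all the functions can be evaluated [12], [13]. A decoder that returns a single candidate provides neither kind of access.

The upper bound draws on several earlier ideas. The reweighting is from [5], and acceleration through optimization in small balls is from [14]. Shortening the momentum step to avoid a line search follows [15], and averaging quadratic lower bounds follows [16]. The new parts are the dimension-free rate, an analysis through plain regret that loses no logarithms, and the collection step, which makes the rate hold for the relevant set solution itself.

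The lower bound uses the round-by-round argument of [17], a chain of differences in the style of [12], [18], and a masking term with the same purpose as the wall function of [8]. The construction that combines long jumps with sparse decoys, and so gives the right dependence on $\ln m$, appears to be new. The term $1/(n\ell)$ is an adaptation of [19].

Some limitations remain. As in [1], the theorem assumes exact maximization of the loss, which is harder than ordinary decoding. The constants are too large to predict behavior over a few dozen iterations, and no experiments are reported. Only decoder calls are counted, while step (a) also needs $O(nd)$ arithmetic operations in $n$ sequential steps. The hard problems have large dimension, so optimality is claimed in terms of $m$ and not of $d$. Closing the logarithmic gap for $n<\ell^3$ is left open.

## Appendix

### A. Convergence Bound

In Lemmas 2 and 3, we fix a cycle with $\Delta>0$ and condition on everything before its step (a). Define

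$$v_j=g^\sigma(y_j)+2\lambda u,\qquad v=\frac1n\sum_jv_j,\qquad Z=\|\hat v-v\|,\qquad\mathcal R=\frac1n\sum_jv_j^Tp_j+D\|v\|.$$

**Lemma 2:** We have $\mathcal R\ge0$, $\ \mathbb EZ^2\le\nu^2$, and $\mathbb E\mathcal R\le3D\nu$.

*Proof:* Monotonicity of subgradients gives $(v_j-v_k)^T(p_j-p_k)\ge0$. Averaging over $j$ and $k$ yields
$$\frac1n\sum_jv_j^Tp_j\ge v^T\bar p\ge-D\|v\|,$$
so $\mathcal R\ge0$.

The vector $p_j$ depends only on the samples with index below $j$, and $\|\tau p_j/\sigma\|^2\le\rho$. By part 3 of Lemma 1, the vectors $\hat v_j-v_j$ are martingale differences with second moment at most $M^2e^\rho=n\nu^2$. This gives $\mathbb EZ^2\le\nu^2$. With Eq. 5, part 3 also gives $\mathbb E\|\hat v_j\|^2\le4n\nu^2$.

We now use the regret argument of [20]. Let $\eta=D/(2n\nu)$. For $\|p\|\le D$,
$$\|p_{j+1}-p\|^2\le\|p_j-p\|^2-2\eta\hat v_j^T(p_j-p)+\eta^2\|\hat v_j\|^2.$$
Sum over $j$ and maximize over $p$ to obtain
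$$\frac1n\sum_j\hat v_j^Tp_j+D\|\hat v\|\le\frac{D^2}{2\eta n}+\frac\eta{2n}\sum_j\|\hat v_j\|^2.$$
The right side has expectation at most $2D\nu$. Since $\mathbb E\hat v_j^Tp_j=\mathbb Ev_j^Tp_j$ and $\|v\|\le\|\hat v\|+Z$, we get $\mathbb E\mathcal R\le3D\nu$. ■

Let $G_t=Q^\sigma(x)-L$, evaluated in cycle $t$ after the possible reset. If the method stops, this quantity is zero, and we keep $G_t$, $\Delta$ and $\delta_\ell$ equal to zero afterwards.

**Lemma 3:** We have $\Delta\le G_t\le\Delta+2B$ and

$$\mathbb EG_{t+1}\le\Big(1-\frac\tau2\Big)G_t+\frac{41M^2}\lambda\left(\frac{\tau^2e^\rho}n+\frac{\tau^4h}\rho\right).$$

*Proof:* After the reset, $Q(x^*)\le Q(x)\le Q(x^*)+B$. Part 2 of Lemma 1 gives the first claim.

Both $\tau$ and $\Delta$ are nonincreasing over the cycles, and hence so is $\sigma$. A reset cannot increase the smoothed value, since it occurs only when
$$Q^\sigma(x^*)\le Q(x^*)+B<Q(x)\le Q^\sigma(x).$$
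With $L^+=\min Q_{\ell+4}$, it follows that

$$G_{t+1}\le Q^\sigma(x^+)-L^+.\tag{8}$$

*Upper bound on $Q^\sigma(x^+)$.* Define
$$\pi_j(w)=f^\sigma(y_j)+g^\sigma(y_j)^T(w-y_j),\qquad H=\frac1n\sum_j\pi_j(u)+\lambda\|u\|^2.$$
The convex function $\pi_j+\lambda\|\cdot\|^2$ lies below $Q^\sigma$ and equals it at $y_j=(1-\tau)x+\tau(u+p_j)$. Thus
$$Q^\sigma(y_j)\le(1-\tau)Q^\sigma(x)+\tau\big[\pi_j(u)+\lambda\|u\|^2+v_j^Tp_j+\lambda D^2\big].$$
We have $0<\theta\le\tau$ and $x^+=(1-\theta/\tau)x+(\theta/\tau)\frac1n\sum_jy_j$. Convexity gives

$$Q^\sigma(x^+)\le(1-\theta)Q^\sigma(x)+\theta\big[H+\mathcal R-D\|v\|+\lambda D^2\big].\tag{9}$$

*Lower bound on $L^+$.* Write the average of the $n$ cuts from step (b), plus $\lambda\|w\|^2$, as
$$\tilde H+\tilde v^T(w-u)+\lambda\|w-u\|^2.$$
There is one cut for each pair, so by Eq. 4 this function lies below $Q_{\ell+4}$. By Eq. 5, so does $L+\lambda\|w-u\|^2$. Combining the two with weights $\theta$ and $1-\theta$ and minimizing gives

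$$L^+\ge(1-\theta)L+\theta\tilde H-\frac{\theta^2\|\tilde v\|^2}{4\lambda}.\tag{10}$$

Let $\mathbb E_b$ denote expectation over step (b), with step (a), and hence $\theta$, held fixed. The cuts are then independent. Part 1 of Lemma 1 and the bound $\|g_i\|\le M$ give
$$\mathbb E_b\tilde H\ge H-B,\qquad\mathbb E_b\tilde v=v,\qquad\mathbb E_b\|\tilde v\|^2\le\|v\|^2+\frac{M^2}n\le\|v\|^2+\nu^2.$$

*Combination.* From Eqs. 8–10,
$$\mathbb E_bG_{t+1}\le(1-\theta)G_t+\theta\big[\mathcal R+B+\lambda D^2-D\|v\|\big]+\frac{\theta^2(\|v\|^2+\nu^2)}{4\lambda}.$$
Use $\|v\|\ge\|\hat v\|-Z$ and $\|v\|^2\le2\|\hat v\|^2+2Z^2$. Since $\lambda D^2=2\tau\Delta$, we have $\theta\|\hat v\|\le\lambda D$, so $\theta^2\|\hat v\|^2/(2\lambda)\le\theta D\|\hat v\|/2$. Using also $G_t\ge\Delta$, $\mathcal R\ge0$ and $\theta\le\tau$, we obtain
$$\mathbb E_bG_{t+1}\le G_t-\theta\Big(\Delta+\frac{D\|\hat v\|}2\Big)+\tau\big[\mathcal R+DZ+B+2\tau\Delta\big]+\frac{\tau^2(2Z^2+\nu^2)}{4\lambda}.$$
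By the choice of $\theta$, the subtracted term equals $\tau\Delta$. Now take expectations over step (a). Lemma 2, together with $\tau\le1/8$ and $\Delta/2\ge G_t/2-B$, gives
$$\mathbb EG_{t+1}\le\Big(1-\frac\tau2\Big)G_t+\tau\Big[4D\nu+2B-\frac\Delta4\Big]+\frac{\tau^2\nu^2}\lambda.$$
Finally,
$$4D\nu+2B=\sqrt\Delta\,\sqrt{\frac{2\tau}\lambda}\Big(4\nu+2\tau M\sqrt{\frac h\rho}\Big)\le\frac\Delta4+\frac{40\tau}\lambda\Big(\nu^2+\frac{\tau^2M^2h}\rho\Big).$$
Substituting this bound and $\nu^2=M^2e^\rho/n$ proves the lemma. ■

**Theorem 1:** There is an absolute constant $C$ with the following property. Under the assumptions of Section II, let $h\ge\min\{d,2+2\ln m\}$ and $1\le\rho\le h$. Then for every $\ell\ge1$, the method of Table I satisfies

$$\lambda\,\mathbb E\|w_\ell-\hat w\|^2\le\mathbb E\delta_\ell\le\frac{CM^2}\lambda\left(\frac h{\rho\ell^3}+\frac{e^\rho}{n\ell}\right).$$

The same upper bound holds for $\mathbb E\Delta$ in cycle $t=\lfloor(\ell-1)/4\rfloor$. In addition, $\delta_\ell\le32M^2/(\lambda\ell)$ on every run.

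*Proof:* Put $k=t+64$ and
$$\alpha=\frac{41\cdot8^2M^2e^\rho}{\lambda n},\qquad\beta=\frac{41\cdot8^4M^2h}{\lambda\rho}.$$
We show by induction on $t$ that $\mathbb EG_t\le\alpha/k+\beta/k^3$.

Since $Q_1(0)=Q(0)$, we have $Q_1(w)\ge Q(0)-M\|w\|+\lambda\|w\|^2$. In cycle $0$ this gives $\delta_1\le\Delta\le M^2/(4\lambda)$ and $B\le M^2\sqrt{h/\rho}/(32\lambda)$. As $h\ge\rho$,
$$G_0\le\frac{M^2h}{2\lambda\rho}\le\frac\beta{64^3}.$$
For the induction step, Lemma 3 and the inequality $1-3/k\le(k/(k+1))^3$ give
$$\mathbb EG_{t+1}\le\Big(1-\frac4k\Big)\mathbb EG_t+\frac\alpha{k^2}+\frac\beta{k^4}\le\Big(1-\frac3k\Big)\Big(\frac\alpha k+\frac\beta{k^3}\Big)\le\frac\alpha{k+1}+\frac\beta{(k+1)^3}.$$
For $t=\lfloor(\ell-1)/4\rfloor$ we have $k\ge\ell/4$ and $\delta_\ell\le\delta_{4t+1}\le\Delta\le G_t$. The bounds in expectation follow.

The last claim uses the argument of [1]. If iteration $j+1$ is a step (d), then $Q_{j+1}(w_j)=Q(w_j)\ge Q(\hat w)$. The function $Q_{j+1}$ is $2M$-Lipschitz on the ball of radius $M/(2\lambda)$. By Eq. 5,
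$$\delta_{j+1}\le2M\|w_{j+1}-w_j\|,\qquad\delta_j-\delta_{j+1}\ge\lambda\|w_{j+1}-w_j\|^2.$$
Hence $\delta_j\ge\delta_{j+1}(1+a\delta_{j+1})$ with $a=\lambda/(4M^2)$. Since $a\delta_{j+1}\le1$, this implies $1/\delta_{j+1}\ge1/\delta_j+a/2$ whenever $\delta_{j+1}>0$. The other iterations do not increase the error. Starting from $\delta_1\le M^2/(4\lambda)$, we get
$$\delta_\ell\le\frac{8M^2}{\lambda(t+32)}\le\frac{32M^2}{\lambda\ell}.\qquad■$$

### B. Lower Bound

A *method* now means any procedure that makes $\ell$ decoding iterations and outputs a vector $w$. It knows $d,n,m,M,\lambda$, the loss and the truths. It may compute without limit, but it learns about the alternatives only from the decoder.

All our examples have $K=1$ and $n$ identical sentences. Each is specified by a finite subset $X$ of the unit ball. The truth has feature vector $0$ and BLEU score $1$. The alternatives have feature vectors $-Mx$ for $x\in X$ and BLEU score $0$. With the loss $\phi=(M^2/\lambda-(s-s'))_+$,

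$$Q(w)=\Big(\frac{M^2}\lambda-M\min_{x\in X}w^Tx\Big)_++\lambda\|w\|^2.$$

Any rule that returns a minimizer of $y^Tx$ at the query $y$ is a valid decoder.

Let $\hat x$ be the point of least norm in the convex hull of $X$. Then

$$\min_{x\in X}\hat x^Tx=\|\hat x\|^2.\tag{11}$$

We have $Q(w)\ge M^2/\lambda-Mw^T\hat x+\lambda\|w\|^2$, and by Eq. 11 equality holds at the minimizer of the right side. Thus $\hat w=M\hat x/(2\lambda)$. In terms of the rescaled output $q=2\lambda w/M$,

$$\lambda\|w-\hat w\|^2=\frac{M^2}{4\lambda}\|q-\hat x\|^2.\tag{12}$$

**Lemma 4:** For each integer $1\le r\le\ell$, there is a random set $X$ with $|X|\le(3n\ell)^{6r^2}$, and a decoder for it, such that every method has
$$\mathbb E\|q-\hat x\|^2\ge\frac{r^2}{8\cdot192^2\,\ell^3}.$$

*Proof:* Let $T=2\ell$, $\gamma=r/(4T)$ and $d=8n\ell^4+T+1$. Number the coordinates $0,\dots,d-1$, with unit vectors $e_k$. Put $k_0=0$, and draw distinct $k_1,\dots,k_T$ uniformly from the other coordinates. Call the remaining coordinates *decoys*.

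Let $\Omega$ be the set of vectors with exactly $r^2$ nonzero entries, each equal to $\pm r^{-2}$ and located at a decoy. The set $X$ consists of
$$x(i,j,\omega)=\tfrac14\big[\gamma e_0+e_{k_j}-e_{k_i}+2(r-j+i)\omega\big]$$
for $0\le i\le j\le T$, $j-i\le r$ and $\omega\in\Omega$. Since $\|\omega\|=1/r$, these vectors lie in the unit ball. Since $d\le11n\ell^4$,
$$|X|\le(T+1)^2(2d)^{r^2}\le(198n\ell^6)^{r^2}\le(3n\ell)^{6r^2}.$$

*The solution.* The set $X$ is invariant under a sign change of any decoy coordinate, so $\hat x$ vanishes on the decoys. Every $x\in X$ has inner product $\gamma/4$ with $\sum_{j=0}^Te_{k_j}$. Hence $\|\hat x\|^2\ge\gamma^2/(16(T+1))$.

Applying Eq. 11 to $x(0,0,\omega)$ gives $\hat x_0\ge\gamma/(4(T+1))$. Applying it to $x(i,j,\omega)$ gives $\hat x_{k_j}\ge\hat x_{k_i}-\gamma\hat x_0$ for $0\le j-i\le r$. Every index $j$ can be reached from $0$ in at most $2T/r$ such jumps. Therefore

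$$\hat x_{k_j}\ge\frac{\hat x_0}2\ge\beta:=\frac r{192\,\ell^2}\qquad(0\le j\le T).\tag{13}$$

*The decoder.* For a query $y$, let $I(y)$ be the $r^2$ decoys with the largest $|y_k|$. Here and below, ties between coordinates are broken by index. Let $\mu$ be the mean of $|y_k|$ over $I(y)$.

The decoder takes $\omega_k=-\operatorname{sign}(y_k)/r^2$ on $I(y)$, with $\operatorname{sign}(0)=1$. This minimizes $y^T\omega$, with value $-\mu$. It then chooses an admissible pair $(i,j)$ that minimizes

$$y_{k_j}-y_{k_i}-2(r-j+i)\mu,\tag{14}$$

preferring the smallest $j$ and then the smallest $i$.

Suppose that $|y_{k_j}|\le\mu$ for all $j\ge t$. We claim that the chosen pair has $j\le t$. Consider a pair with $j>t$. If $i=j$, then $(0,0)$ has the same value in Eq. 14. If $i<j$, replacing $j$ by $j-1$ changes the value by $y_{k_{j-1}}-y_{k_j}-2\mu\le0$. In both cases the pair is not chosen.

*A simulated run.* Fix the random bits of the method. For a query $y$ in iteration $t$, let $I_t(y)$ be the $r^2$ coordinates outside $\{k_0,\dots,k_{t-1}\}$ with the largest $|y_k|$. In the simulated run, we answer by the rule above, with $I_t(y)$ in place of $I(y)$ and with the restriction $j\le t$.

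By induction, the simulated queries of iteration $t$ depend only on $k_1,\dots,k_{t-1}$, and the output $q$ depends only on $k_1,\dots,k_\ell$. Let $I_{\ell+1}$ be the $\ell$ coordinates outside $\{k_0,\dots,k_\ell\}$ with the largest $|q_k|$.

Call the run *good* if, for every $t\le\ell+1$, none of the sets $I_t$ meets $\{k_t,\dots,k_T\}$. Given $k_1,\dots,k_{t-1}$, each member of a set $I_t$ lies in $\{k_t,\dots,k_T\}$ with probability at most $T/(8n\ell^4)$. The sets have at most $n\ell r^2+\ell\le2n\ell^3$ members in total. So the run is good with probability at least $1/2$.

In a good run, each query $y$ of iteration $t$ satisfies $I_t(y)=I(y)$ and $|y_{k_j}|\le\mu$ for all $j\ge t$. By the claim, the simulated answer is the true one. The simulated and true runs therefore coincide.

*The error.* Consider a good run. If $q_{k_j}\le\beta/2$ for all $j>\ell$, then Eq. 13 gives an error of at least $\beta/2$ in each of these $\ell$ coordinates. Otherwise, all $\ell$ members of $I_{\ell+1}$ have $|q_k|>\beta/2$. They are decoys, so $\hat x$ vanishes there. In either case $\|q-\hat x\|^2\ge\ell\beta^2/4$. Multiplying by $1/2$ proves the lemma. ■

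**Lemma 5:** There is a random set $X$ with $|X|=4n\ell$, and a decoder for it, such that every method has $\mathbb E\|q-\hat x\|^2\ge1/(8n\ell)$.

*Proof:* We adapt [19]. Let $d=4n\ell$ and $X=\{\varepsilon_ke_k:1\le k\le d\}$, with independent uniform signs $\varepsilon_k$. Then $\hat x_k=\varepsilon_k/d$. The decoder returns the minimizer of smallest index.

Treat the queries one at a time. For a query $y$, disclose the unknown signs in order of decreasing $|y_k|$, with smaller indices first among ties. Stop at the first $k$ with $\varepsilon_ky_k=-|y_k|$, or when no sign is left. No undisclosed coordinate can be the answer, so the disclosed signs determine it.

Each disclosure ends the scan with probability at least $1/2$. The expected total number of disclosed signs is thus at most $2n\ell=d/2$. Given all disclosures, the other signs are still uniform. Each of them contributes at least $1/d^2$ to the expected squared error, for a total of at least $1/(2d)$. ■

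**Theorem 2:** There is an absolute constant $c_0>0$ with the following property. Let $n,\ell\ge1$, $M,\lambda>0$ and $m\ge(3n\ell)^6$. For every randomized method, there is a problem satisfying the assumptions of Section II on which

$$\lambda\,\mathbb E\|w-\hat w\|^2\ge\frac{c_0M^2}\lambda\left(\frac1{n\ell}+\min\left\{\frac1\ell,\ \frac{\ln m}{\ell^3\ln(3n\ell)}\right\}\right).$$

For every deterministic method, there is such a problem with only $2\ell$ alternatives per sentence on which $\lambda\|w-\hat w\|^2\ge M^2/(16\lambda\ell)$.

*Proof:* Apply Lemma 4 with
$$r=\min\left\{\ell,\ \left\lfloor\sqrt{\frac{\ln m}{6\ln(3n\ell)}}\right\rfloor\right\}.$$
Then $r\ge1$, $|X|\le m$, and $r^2\ge\min\{\ell^2,\ln m/(24\ln(3n\ell))\}$. The set in Lemma 5 also has at most $m$ elements. Use whichever lemma gives the larger bound, which is at least half the sum of the two. Some fixed set $X$ attains at least the average error, and Eq. 12 gives the first claim.

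For a deterministic method we use the classical resisting oracle. Let $d=n\ell+2\ell+1$, and choose orthonormal vectors $x_1,\dots,x_{2\ell}$ as the method runs. For $t\le\ell$, choose $x_t$ orthogonal to all queries of iterations $1,\dots,t$. Answer iteration $t$ with the minimizers of smallest index among $x_1,\dots,x_t$. At the end, choose the other $\ell$ vectors orthogonal to all queries and to $q$.

For a query of iteration $t$, all of $x_t,\dots,x_{2\ell}$ have inner product zero. The answers are therefore correct for $X=\{x_1,\dots,x_{2\ell}\}$. Since $\hat x=\frac1{2\ell}\sum_tx_t$, the last $\ell$ directions give $\|q-\hat x\|^2\ge1/(4\ell)$. Eq. 12 completes the proof. ■

## References

[1] C. Tillmann and T. Zhang, "An Online Relevant Set Algorithm for Statistical Machine Translation," *IEEE Trans. Audio, Speech, and Language Processing*, vol. 16, 2008.

[2] T. Joachims, T. Finley, and C.-N. Yu, "Cutting-Plane Training of Structural SVMs," *Machine Learning*, vol. 77, 2009.

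[3] C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. Le, "Bundle Methods for Regularized Risk Minimization," *JMLR*, vol. 11, 2010.

[4] X. Zhang, A. Saha, and S. V. N. Vishwanathan, "Lower Bounds on Rate of Convergence of Cutting Plane Methods," in *Proc. NIPS*, 2010.

[5] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, "ReSQueing Parallel and Private Stochastic Convex Optimization," in *Proc. FOCS*, 2023.

[6] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online Linear Optimization via Smoothing," in *Proc. COLT*, 2014.

[7] J. Duchi, P. Bartlett, and M. Wainwright, "Randomized Smoothing for Stochastic Optimization," *SIAM J. Optimization*, vol. 22, 2012.

[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of Highly Parallel Non-Smooth Convex Optimization," in *Proc. NeurIPS*, 2019.

[9] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, "Block-Coordinate Frank-Wolfe Optimization for Structural SVMs," in *Proc. ICML*, 2013.

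[10] X. Zhang, A. Saha, and S. V. N. Vishwanathan, "Faster Rates for Training Max-Margin Markov Networks," arXiv:1003.1354, 2010.

[11] K. Pillutla, V. Roulet, S. Kakade, and Z. Harchaoui, "A Smoother Way to Train Structured Prediction Models," arXiv:1902.03228, 2019.

[12] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss," in *Proc. COLT*, 2021.

[13] I. Karmarkar, L. O'Carroll, and A. Sidford, "Fast, Parallel, Query-Efficient Binary Classification," arXiv:2607.04062, 2026.

[14] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a Ball Optimization Oracle," in *Proc. NeurIPS*, 2020.

[15] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and Adaptive Monteiro-Svaiter Acceleration," in *Proc. NeurIPS*, 2022.

[16] D. Drusvyatskiy, M. Fazel, and S. Roy, "An Optimal First Order Method Based on Optimal Quadratic Averaging," *SIAM J. Optimization*, vol. 28, 2018.

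[17] A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," *J. Complexity*, vol. 10, 1994.

[18] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," in *Proc. NIPS*, 2016.

[19] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, "No Quantum Speedup over Gradient Descent for Non-Smooth Convex Optimization," in *Proc. ITCS*, 2021.

[20] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *Proc. ICML*, 2003.
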